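# How Far the Assumptions of Multilevel Single Linkage Can Be Relaxed: Two Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an algorithm can detect every local minimum while starting a finite expected number of local searches. The objective is continuous, with finitely many minimum sets, on a convex body of dimension $d\ge2$, and the local search is a black box. For algorithms that only compare function values, as Multilevel Single Linkage (MLSL) does, this is possible on a Denjoy–Carleman class with a log-convex weight if and only if the class is quasianalytic. In particular, it is possible for analytic functions and impossible for $C^\infty$ functions, even those with finitely many stationary points. For algorithms that use the values themselves, it is possible on the continuous functions of the Sobolev space $W^{s,p}$ if and only if $sp>d-1$. Both impossibility results allow randomized, adaptive sampling. Both positive results are attained by Locatelli's Non-monotonic MLSL with one choice of parameters, the first by running it on ranks.

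**Key words:** Multilevel single linkage, Multistart algorithms, Comparison-based algorithms, Quasianalytic classes, Sobolev spaces.

## 1. Multistart algorithms and their two properties

We consider the problem

$$\min_{x\in X}f(x),$$

where $X\subset\mathbb R^d$ is compact and convex with non-empty interior, and $d\ge2$. A Multistart algorithm samples points of $X$ and applies a local search procedure $LS$ to some of them. It can fail by missing a local minimum, or by paying repeatedly for the same one.

The classical attempt to control both errors is MLSL, due to Rinnooy Kan and Timmer [20, 21]. Points are drawn uniformly, in batches of fixed size. When there are $n$ of them, MLSL applies $LS$ to every sampled point not used before, unless a better sampled point lies within the distance

$$\alpha(n)=\pi^{-1/2}\Big(\Gamma(1+d/2)\,m(X)\,\sigma\,\frac{\log n}{n}\Big)^{1/d},\tag{1}$$

the border lies within $d_1$, or a detected minimum lies within $d_2$. Here $m$ is Lebesgue measure, and we omit the optional reduction of the sample. The theory of such methods is built around two properties of a run that is never stopped.

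**Property I.** With probability one, each local minimum is eventually returned by $LS$.

**Property II.** The total number of local searches has finite expectation.

The original analysis concerns $C^2$ functions with finitely many stationary points. Locatelli [13] introduced Non-monotonic MLSL (NM MLSL), which links sampled points by sequences that may climb by a small tolerance. He extended both properties to Lipschitz functions whose minima may be sets. Later work has treated other start rules [1, 14], parallel computation [12] and noise [9]; see the survey [11]. To our knowledge, no necessary condition for the two properties has been published.

This paper determines where the relaxation has to stop. For continuous functions with finitely many minimum sets, and a local search that reveals only its output, we prove the following.

- **With comparisons only, the threshold is quasianalyticity** (Theorem 1). Beyond it, every algorithm with Property I starts infinitely many searches on some $C^\infty$ function with one local minimum and three stationary points.
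- **With function values, the threshold is $sp>d-1$** on the Sobolev scale (Theorem 2). This is far below the Lipschitz condition. For $d-1<sp<d$ the functions do not even share a modulus of continuity.

On both scales, NM MLSL (on ranks or on values) succeeds whenever any algorithm of the same type does. If $LS$ is descending and the searches begin after a large enough initial sample, it starts exactly one search per minimum set with high probability (Theorem 4). We also confirm, for two-dimensional quadratics, the conjecture in [13] that NM MLSL gains over MLSL on ill-conditioned functions.

The first result needs a comment. MLSL uses only comparisons, and it is quoted in [13, Section 1] as having both properties for $C^2$ functions with finitely many stationary points, all interior. The proofs behind this statement set aside a fixed neighbourhood of *every* stationary point, minimum or not, and need a further hypothesis or device for the searches started there (see [20] and [9, Sections 3 and 5]). Without one, the statement fails already for a quartic polynomial (Proposition 1), and by Theorem 1 no other comparison rule restores it. Quantitative information on the values, which NM MLSL uses through its tolerance, is therefore needed even under the original assumptions.

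Related questions have been studied elsewhere. Persistence-based clustering and mode estimation [4, 7] also merge shallow basins up to a tolerance, under Lipschitz or piecewise Hölder conditions. All minimizers of a Morse function are computed in [22], and optimization with comparisons is studied in [23]. These works do not address Property II.

Several of our tools are borrowed. Replacing values by quantiles is standard in evolutionary computation [18]. The exponent $d-1$ comes from slicing, as for weakly monotone functions [15]. The counterexample combines the creation and cancellation of a pair of critical points [17] with a diagonal argument in the spirit of [5, 6].

Section 2 gives the assumptions, and Section 3 the algorithms and the two main theorems. The positive halves are proved in Section 4 and the negative halves in Section 5. Section 6 deals with ill-conditioning.

## 2. The assumptions

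We write $S(x,r)$ for the closed ball, $\mu=m/m(X)$ for the uniform distribution on $X$, and $L(\lambda)=\{x\in X:f(x)\le\lambda\}$. Local minimizers and neighbourhoods of minimum sets are relative to $X$.

**DEFINITION 1.** *A minimum set is a connected component of some $L(\lambda)$ on which $f\equiv\lambda$. It is detected when $LS$ returns one of its points.*

Property I is understood for minimum sets.

**ASSUMPTION 1.** *The function $f$ is continuous and has finitely many minimum sets.*

This holds whenever each point is joined to one of finitely many minimum sets by a nonincreasing curve, which is the fact used in [13, Appendix B].

**LEMMA 1.** *Let $f$ be continuous.*

*a. Every component of a sublevel set contains a minimum set.*

*b. Under Assumption 1, every minimum set $A$ has a neighbourhood $U$ that meets no other minimum set and satisfies $f>f(A)$ on $U\setminus A$.*

*c. If $f$ has finitely many local minimizers, all strict, then these points are its minimum sets.*

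*Proof.* See Appendix A. □

For the local search we keep the attraction hypothesis of [13].

**ASSUMPTION 2.** *$LS:X\to X$ is a Borel map whose values lie in minimum sets, and every minimum set $A$ has a neighbourhood that $LS$ maps into $A$.*

We call $LS$ *descending* if, in addition, $LS(x)$ always lies in the component of $L(f(x))$ containing $x$.

We use two scales of regularity.

- A *weight* is a sequence $M$ with $M_0=1$ such that $M_n/n!$ is nondecreasing and log-convex. The Denjoy–Carleman class $C^M$ consists of the functions that are smooth near $X$ and satisfy there $|\partial^\nu f|\le C^{|\nu|+1}M_{|\nu|}$ for some $C$ and all $\nu$. It is *quasianalytic* if $\sum_n M_n/M_{n+1}=\infty$. The weight $n!$ gives the analytic functions. The Gevrey weights $(n!)^t$, $t>1$, are not quasianalytic.
- For $s>0$ and $1\le p<\infty$, $\mathcal W^{s,p}$ consists of the continuous functions on $X$ that are restrictions of functions in the Sobolev–Slobodeckij space $W^{s,p}(\mathbb R^d)$.

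Both positive results rest on one geometric condition: a long valley cannot be too narrow.

**DEFINITION 2.** *A continuous function $g$ on $X$ is thick, with constants $c,\kappa>0$, if the following holds for all $0<r\le1$, all $\lambda$, and all $x$ with $g(x)\le\lambda$. If the component of $\{g\le\lambda\}$ containing $x$ is not contained in $S(x,r)$, then*

$$\mu\{y\in X\cap S(x,2r):g(y)\le\lambda+r\}\ge cr^\kappa.\tag{2}$$

The *rank transform* of $f$ is $\hat f(x)=\mu(L(f(x)))$. For continuous $f$ it is a strictly increasing function of $f$, because non-empty open subsets of $X$ have positive measure. Hence $f$ and $\hat f$ have the same sublevel sets.

**LEMMA 2.**

*a. Hölder functions are thick, with constants depending only on $X$ and on the Hölder exponent and constant.*

*b. If $sp>d-1$, every function in $\mathcal W^{s,p}$ is thick.*

*c. Let $f$ be $C^n$ near $X$, and suppose that at each point of $X$ some derivative of order between $1$ and $n$ is non-zero. Then $\hat f$ is Hölder.*

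*d. If $C^M$ is quasianalytic, $\hat f$ is Hölder for every $f\in C^M$.*

*Proof.* See Appendix B. □

## 3. The algorithms

We allow much more than uniform sampling.

**DEFINITION 3.** *An algorithm proceeds in steps. At each step it chooses a point $x\in X$ and asks either for $f(x)$ or for $LS(x)$. The choice is a Borel function of the previous answers and of a random seed, whose law does not depend on $f$.*

*The algorithm is ordinal if its choices depend on the function values only through the signs of their differences.*

*It solves a class if it has Properties I and II for every $f$ in the class satisfying Assumption 1 and every $LS$ satisfying Assumption 2.*

MLSL and Random Linkage [14] are ordinal. We now recall NM MLSL [13] in an equivalent form, together with its ranked version. We fix the step length and the tolerance once and for all:

$$\alpha_k=\beta_k=\frac1{\log(k+2)}.\tag{3}$$

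**Initialization.** Let $S^*=\emptyset$ and $k=1$.

**Sampling phase.** Draw $x_k$ from $\mu$ and let $C_k=\{x_1,\dots,x_k\}$. For NM MLSL let $f_k=f$. For *Ranked NM MLSL* let

$$f_k(x)=\frac1k\,\big|\{i\le k:f(x_i)\le f(x)\}\big|.$$

**Linking phase.** Let $R_k$ be the set of points that occur in a sequence $y_1=x_k,y_2,\dots$ of distinct points of $C_k$ satisfying

$$\|y_{i+1}-y_i\|\le\alpha_k,\qquad f_k(y_{i+1})<\min_{j\le i}f_k(y_j)+\beta_k.\tag{4}$$

**Selection phase.** Start no search if $R_k$ contains a previous starting point or a point within $\alpha_k$ of $S^*$. Otherwise apply $LS$ to a minimizer $y^*$ of $f_k$ over $R_k$, and add the result to $S^*$. In either case, increase $k$ and return to the sampling phase.

Ranked NM MLSL is ordinal. Our main results are as follows.

**THEOREM 1.** *Let $d\ge2$ and let $M$ be a weight. The following are equivalent:*

*a. some ordinal algorithm solves $C^M$;*

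*b. Ranked NM MLSL solves $C^M$;*

*c. $C^M$ is quasianalytic.*

*If c fails, no ordinal algorithm solves even the subclass of functions with at most five stationary points, all interior, and at most two local minimizers.*

**THEOREM 2.** *Let $d\ge2$, $s>0$ and $1\le p<\infty$. The following are equivalent:*

*a. some algorithm solves $\mathcal W^{s,p}$;*

*b. NM MLSL solves $\mathcal W^{s,p}$;*

*c. $sp>d-1$.*

## 4. The theoretical properties

Throughout this section Assumptions 1 and 2 hold. We let $g=f$ for NM MLSL and $g=\hat f$ for Ranked NM MLSL, and we suppose that $g$ is thick with constants $c,\kappa$. Let $D_k$ be the event that $\sup_X|f_k-g|\le\alpha_k/4$. For NM MLSL it is certain. For the ranked version, the Dvoretzky–Kiefer–Wolfowitz inequality [16] gives

$$P[D_k^C]\le2\exp(-k\alpha_k^2/8).\tag{5}$$

### 4.1. Detection of the minimum sets

The first proof follows that of [13, Theorem 1].

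**THEOREM 3.** *The iteration $T$ by which all minimum sets have been detected has finite expectation.*

*Proof.* Fix a minimum set $A$. Choose $\epsilon>0$ so that $U=\{x\in X:\operatorname{dist}(x,A)\le2\epsilon\}$ lies in the neighbourhoods given by Lemma 1b and Assumption 2. By compactness, there is $\eta>0$ such that $g\ge g(A)+3\eta$ on the shell $\epsilon\le\operatorname{dist}(x,A)\le2\epsilon$. The set

$$W=\{x\in X:\operatorname{dist}(x,A)<\epsilon,\ g(x)<g(A)+\eta\}$$

has positive measure.

Suppose that $\alpha_k<\min\{\epsilon,\eta\}$, that $x_k\in W$, and that $D_k$ holds. By (4), every $y\in R_k$ satisfies

$$g(y)<g(x_k)+3\alpha_k/2<g(A)+3\eta.$$

The sequences can therefore neither enter the shell nor jump over it, so $R_k$ stays within $\epsilon$ of $A$. If $A$ is still undetected, $U$ contains no previous starting point and no point of $S^*$. A search is then started in $U$, and it detects $A$.

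Consequently, for large $k$, the probability that $A$ is undetected after iteration $2k$ is at most

$$(1-\mu(W))^k+\sum_{j>k}P[D_j^C].$$

This is summable in $k$ by (3) and (5), and there are finitely many sets $A$. □

### 4.2. Number of local searches

**LEMMA 3.** *There are events $E_k$ and a constant $C$, depending only on $X$, such that*

$$P[E_k^C]\le e_k:=C\alpha_k^{-d}\exp\big(-ck(\alpha_k/8)^\kappa\big)+2\exp(-k\alpha_k^2/8)$$

*and the following holds on $E_k$. If iteration $k$ starts a search from $y^*$, then the component $K$ of $L(f(y^*))$ containing $y^*$ contains no point previously added to $S^*$.*

*Proof.* Put $r=\alpha_k/8$. Cover $X$ by at most $C\alpha_k^{-d}$ balls $S(w,r)$. For each centre $w$, let $\lambda_w$ be the least $\lambda$, if there is one, for which

$$W_w(\lambda)=\{y\in X\cap S(w,3r):g(y)\le\lambda\}$$

has $\mu$-measure at least $cr^\kappa$. Let $E_k$ be the event that $D_k$ holds and that each set $W_w(\lambda_w)$ contains a point $u_w\in C_k$. These sets are deterministic, so a union bound gives $P[E_k^C]\le e_k$.

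Suppose that $E_k$ holds, that a search starts from $y^*$, and that $K$ contains a point $x^*\in S^*$. We first note a closure property:

$$u\in R_k,\quad u'\in C_k,\quad\|u'-u\|\le\alpha_k,\quad f_k(u')<f_k(y^*)+\beta_k\quad\Longrightarrow\quad u'\in R_k.\tag{6}$$

Indeed, all points of a sequence (4) ending at $u$ belong to $R_k$, so their values are at least $f_k(y^*)$. Thus $u'$ either occurs in that sequence or can be appended to it.

Since a search was started, $\|x^*-y^*\|>\alpha_k=8r$. Hence $K$ is contained in no ball of radius $r$. If $S(w,r)$ meets $K$, then (2), applied at a point of the intersection, shows that $\lambda_w$ exists and that $\lambda_w\le g(y^*)+r$. Therefore

$$f_k(u_w)\le f_k(y^*)+r+\alpha_k/2<f_k(y^*)+\beta_k.$$

As $K$ is connected, there is a chain of successively intersecting balls $S(w_1,r),\dots,S(w_l,r)$, all meeting $K$, with $y^*$ in the first and $x^*$ in the last. Consecutive points of

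$$y^*,\ u_{w_1},\ \dots,\ u_{w_l},\ x^*$$

are at distance at most $8r=\alpha_k$. By (6), $u_{w_l}\in R_k$. This point is within $\alpha_k$ of $S^*$, so no search can have been started, a contradiction. □

By (3), $\sum_ke_k<\infty$.

**THEOREM 4.**

*a. The expected number of local searches is at most $E[T]+\sum_ke_k<\infty$.*

*b. Let $LS$ be descending, and suppress all searches before iteration $k_0$. Then, with probability at least $1-\sum_{k\ge k_0}e_k$, exactly one search is started for each minimum set.*

*Proof.* Each iteration starts at most one search. After iteration $T$, every component of a sublevel set contains a point of $S^*$, by Lemma 1a. By Lemma 3, a search can then start only on $E_k^C$. This proves a.

For b, note that the proofs of Theorem 3 and Lemma 3 are unaffected by the suppression. If $LS$ is descending, the minimum set containing $LS(y^*)$ lies in $K$. On $E_k$, therefore, it has not been detected before. □

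The bound in b depends only on $X$, $c$ and $\kappa$. It does not depend on the number, depth or separation of the minima.

Lemma 2 and Theorems 3 and 4 prove that c implies b in Theorems 1 and 2. That b implies a is trivial.

## 5. The limits of every algorithm

The idea is to dig a pit that the algorithm must eventually search, and then to drain it through a channel too narrow to have been seen. Repeating this forces infinitely many useless searches. An adaptive algorithm might aim exactly at the channel, so its position must also be hidden.

In this section $M$ is a non-quasianalytic weight and $sp\le d-1$. For open $\Omega$, let $\mathcal B(\Omega)$ be the space of smooth functions $u$ such that

$$\sup_\nu\,\sup_Q\frac{|\partial^\nu u|}{\xi^{|\nu|}M_{|\nu|}}<\infty\quad\text{for every compact }Q\subset\Omega\text{ and every }\xi>0.$$

We use the following standard facts [8, Section 1.3], [10, 19].

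- $\mathcal B(\Omega)$ is a Fréchet space. In particular, any sequence in it becomes summable after multiplication by small enough positive constants.
- Membership is a local property, and $\mathcal B$ contains the analytic functions.
- $\mathcal B$ is closed under products, compositions and one-variable primitives.
- $\mathcal B(\mathbb R)$ contains non-zero functions with arbitrarily small support.

Summing squares of such functions and integrating, we obtain $\theta\in\mathcal B(\mathbb R)$ with

$$\theta=0\text{ on }(-\infty,0],\qquad\theta'>0\text{ on }(0,1),\qquad\theta=1\text{ on }[1,\infty).$$

Functions in $\mathcal B(\mathbb R^d)$ belong to $C^M$, and $C^M\subset\mathcal W^{s,p}$.

Translate $X$ so that $0$ is interior, and fix $z\ne0$ with $S(0,3\|z\|)$ in the interior of $X$. Our starting point is the analytic function

$$F_0(x)=\frac{\|x\|^2}{\sqrt{\|x\|^4+\|x-z\|^2}}.$$

It takes values in $[0,1]$, equals $0$ only at the origin, and equals $1$ only at $z$. Elsewhere it is a function, with positive derivative, of $2\log\|x\|-\log\|x-z\|$. The gradient of this expression vanishes only at $2z$, and its radial component is positive for $\|x\|>2\|z\|$. The point $2z$ is the strict maximizer of $F_0$ on the sphere $\|x\|=2\|z\|$. Hence the stationary points of $F_0$ are $0$, $z$ and $2z$, and its only local minimizer over $X$ is $0$.

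The next lemma provides the pits $P_a$ and the drained pits $P_{a,\epsilon}$.

**LEMMA 4.** *Let $\Omega$ be an open neighbourhood of a non-stationary point $w$ of $F_0$, and let $\delta>0$. There are a compact set $V\subset\Omega$, pairwise disjoint compact sets $Z_a\subset V$, and functions $P_a,P_{a,\epsilon}\in\mathcal B(\mathbb R^d)$ supported in $V$, for $a\in[0,1]$ and $0<\epsilon\le1/2$, with the following properties.*

*a. $F_0+P_a$ has exactly two stationary points in $V$. One, $\bar x_a$, is a strict local minimizer, and the other is not a local minimizer.*

*b. $F_0+P_{a,\epsilon}$ has no stationary point in $V$.*

*c. If $x\notin Z_a$, then $P_{a,\epsilon}(x)=P_a(x)$ for all small enough $\epsilon$.*

*d. There is a countable family of continuous functions $P^{(j)}$ such that, for all $a$ and all $x\notin Z_a$, $P_a(x)=P^{(j)}(x)$ for some $j$.*

*e. All $P_a$ and $P_{a,\epsilon}$ have norm at most $\delta$, both in $L^\infty$ and in $W^{s,p}(\mathbb R^d)$.*

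*Proof.* See Appendix C. □

A *test function* is a function in $C^M$ with exactly five stationary points, all interior, and exactly two local minimizers, which are strict and have different values. For each test function fix any $LS$ that satisfies Assumption 2, never increases the value of $f$, and sends global maximizers to the global minimizer. Such procedures exist: return the higher minimizer on a small neighbourhood of it, and the lower one elsewhere. For a function whose only local minimizer is a strict one at $0$, necessarily $LS\equiv0$.

**THEOREM 5.** *Suppose that an algorithm has Property I for all test functions, with these procedures. Then there is $F\in\mathcal W^{s,p}$, with a single local minimizer, on which the algorithm starts infinitely many local searches with probability one. Moreover, there is a strictly increasing $h$ such that $h\circ F$ belongs to $C^M$ and has exactly three stationary points, all interior.*

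*Proof.* All runs below use the same seed. We construct functions $F_n\in\mathcal B(\mathbb R^d)$, levels $0=\lambda_0<\lambda_1<\dots<1$, times $0=T_0<T_1<\dots$, and disjoint compact sets $V_n\subset S(z,2^{-n}\|z\|)\setminus\{z\}$. The difference $F_n-F_{n-1}$ will be supported in $V_n$. On $V_n$, the function $F_n$ will have no stationary point and will take values in $(\lambda_n,1)$. Thus every $F_n$ has the same stationary points, local minimizer and global maximizer as $F_0$.

Suppose that stage $n-1$ is complete.

*Step 1: an unseen place for the pit.* In its first $T_{n-1}$ steps on $F_{n-1}$, the algorithm chooses finitely many points. Let $\Gamma_n$ be the event that each of them either equals $z$ or satisfies $F_{n-1}\le\lambda_n$. Since $F_{n-1}<1$ away from $z$, we can take $\lambda_n\in(\lambda_{n-1},1)$ with $P[\Gamma_n]\ge1-2^{-n}$.

Choose an open ball $\Omega\subset S(z,2^{-n}\|z\|)\setminus\{z\}$, disjoint from $V_1,\dots,V_{n-1}$, and a number $\delta\le2^{-n}$, such that

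$$\lambda_n+\delta<F_0<1-\delta\quad\text{on }\Omega.$$

Apply Lemma 4 at the centre of $\Omega$, and put $V_n=V$. Each $G_a=F_{n-1}+P_a$ is a test function, with $G_a(\bar x_a)>\lambda_n$.

At $z$, and at every point where $F_{n-1}\le\lambda_n$, we have $G_a=F_{n-1}$, and the local search for $G_a$ returns $0$. So on $\Gamma_n$ the first $T_{n-1}$ steps on $G_a$ and on $F_{n-1}$ coincide. Let $k_a$ be the first step at which $LS$ returns $\bar x_a$ in the run on $G_a$. By Property I it is almost surely finite, and $k_a>T_{n-1}$ on $\Gamma_n$.

*Step 2: a channel position that is never probed.* For each finite sequence of indices $(j_1,\dots,j_l)$, consider the following fictitious run. If step $i\le l$ asks for the value at $x$, it receives $F_{n-1}(x)+P^{(j_i)}(x)$. If it asks for a local search, it receives $0$.

The points chosen at step $l+1$ of these runs form a countable family of random points, which does not depend on $a$. The sets $Z_a$ are disjoint, so each of these points has positive probability of lying in $Z_a$ for at most countably many $a$. Fix $a\in[0,1]$ outside all these exceptional sets.

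Almost surely, the true run on $G_a$ chooses no point of $Z_a$ up to and including step $k_a$. Indeed, suppose that it has avoided $Z_a$ for $l<k_a$ steps. All its searches so far have returned $0$, so by Lemma 4d these $l$ steps agree with one of the fictitious runs. Its next point therefore also avoids $Z_a$.

*Step 3: draining the pit.* Choose $T_n>T_{n-1}$ with $P[k_a\le T_n]\ge1-2^{-n}$. By Step 2 and Lemma 4c, we can choose $\epsilon$ so that, with probability at least $1-2^{-n}$, $P_{a,\epsilon}=P_a$ at all points chosen up to step $k_a$. Put $F_n=F_{n-1}+P_{a,\epsilon}$.

On this last event, the runs on $F_n$ and on $G_a$ receive the same answers before step $k_a$. Hence both ask for a local search at step $k_a$. With probability at least $1-3\cdot2^{-n}$, therefore, the run on $F_n$ starts a search at a step in $(T_{n-1},T_n]$. This completes stage $n$.

*Step 4: the limit.* By Lemma 4e, $\sum_n(F_n-F_{n-1})$ converges uniformly and in $W^{s,p}(\mathbb R^d)$. Thus $F=\lim F_n$ belongs to $\mathcal W^{s,p}$. Near any point other than $z$, $F$ coincides with some $F_n$, and $z$ is its strict global maximizer. Hence $F\in\mathcal B(\mathbb R^d\setminus\{z\})$, its stationary points away from $z$ are $0$ and $2z$, and its only local minimizer is $0$.

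The functions $F$ and $F_n$ differ only on the sets $V_l$ with $l>n$, where $F_n>\lambda_{n+1}$. So on $\Gamma_{n+1}$ their runs coincide for $T_n$ steps. The run on $F$ therefore starts a search in $(T_{n-1},T_n]$ with probability at least $1-4\cdot2^{-n}$. By the Borel–Cantelli lemma, it almost surely starts infinitely many searches.

*Step 5: smoothing without changing any comparison.* For $n\ge2$, the function $\theta(1-1/n-F)$ vanishes near $z$, so it belongs to $\mathcal B(\mathbb R^d)$. Choose summable constants $c_n>0$ such that $\sum_{n\ge2} c_n\theta(1-1/n-F)$ converges in $\mathcal B(\mathbb R^d)$, and put

$$h(\lambda)=-\sum_{n\ge2}c_n\,\theta(1-1/n-\lambda).$$

Then $h$ is smooth, $h'>0$ on $[0,1)$, and $h\circ F\in C^M$. The stationary points of $h\circ F$ are exactly $0$, $z$ and $2z$. □

*Proof of Theorems 1 and 2.* It remains to show that a fails when c fails.

For Theorem 2, apply Theorem 5 with any non-quasianalytic weight. The test functions and $F$ belong to $\mathcal W^{s,p}$, and they satisfy Assumption 1 by Lemma 1c. So no algorithm has both properties for all of them.

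For Theorem 1, apply Theorem 5 with $s=p=1$. An ordinal algorithm asks the same questions on $h\circ F$ as on $F$. So it either lacks Property I for some test function or lacks Property II for $h\circ F$. □

In this construction, the two minimizers of $G_a$ are at distance at least $\|z\|/2$, and all stationary points lie in $S(0,2\|z\|)$. Knowing the separation of the minima, and the distance of the stationary points from the border, therefore does not help.

## 6. Ill-conditioned functions

For MLSL itself, the failure appears in very simple examples.

**PROPOSITION 1.** *Let $X=[-1,1]^2$. Run MLSL with any $\sigma>0$, any batch size, and $d_1,d_2<1/4$. Below, $c>0$ depends only on $\sigma$ and the batch size.*

*a. For $f(t,y)=y^2+t^3+t^4$ and large $n$, the expected number of searches started from the first $n$ points is at least $c\,n^{1/6}/\sqrt{\log n}$.*

*b. For $f(t,y)=y^2+(t+3/4)^2/\Lambda$ and large $\Lambda$, the expected number of searches is at least $c\,\Lambda/\log^2\Lambda$. For NM MLSL and Ranked NM MLSL with (3), it is bounded uniformly in $\Lambda\ge1$.*

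*Proof.* In both cases $f=y^2+v(t)$, and the only local minimizer is $(-3/4,0)$. Let $n$ be a large multiple of the batch size, and put $\alpha=\alpha(n)$ and $\eta=1/(n\alpha)$. Suppose that $|v'|\le\eta^2/\alpha$ on an interval $I\subset[-1/4,1/4]$.

Choose $\lfloor|I|/(4\alpha)\rfloor$ non-overlapping intervals $J\subset I$ of length $4\alpha$, and let $J'$ be the middle half of $J$. With probability $(1-4/n)^{n-1}\to e^{-4}$, exactly one sampled point lies in $J\times[-2\eta,2\eta]$ and this point lies in $J'\times[-\eta,\eta]$.

Any other sampled point within $\alpha$ of it then has $|y|>2\eta$, so its value is larger by at least $4\eta^2-\eta^2-\eta^2>0$. Hence MLSL has started a search from the point. The expected number of searches is thus at least a constant times $\lfloor|I|/(4\alpha)\rfloor$.

By (1), $\alpha$ is of order $(\log n/n)^{1/2}$, and $\eta^2/\alpha$ is of order $n^{-1/2}(\log n)^{-3/2}$. For a, take $I=[0,n^{-1/3}]$, on which $|v'|\le4n^{-2/3}$. For b, take $I=[-1/4,1/4]$, on which $|v'|\le2/\Lambda$, and take $n$ to be about a small constant times $\Lambda^2/\log^3\Lambda$.

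Finally, the quadratics in b are uniformly Lipschitz. For fixed $t$, the set $\{y:|f(t,y)-\lambda|\le\epsilon\}$ has measure $O(\sqrt\epsilon)$, so their rank transforms are uniformly Hölder. Both non-monotonic algorithms detect the minimum at the first iteration. Lemma 2a and Theorem 4a give the uniform bound. □

## 7. Conclusion

For continuous objectives with finitely many minimum sets in dimension $d\ge2$, we have located the exact limit of Properties I and II on two scales. It is quasianalyticity for ordinal algorithms, and $sp>d-1$ for algorithms that use function values. Non-monotonic linkage reaches the limit in both cases.

The results are qualitative: the parameters (3) were chosen to serve all classes at once, not to detect minima quickly. The impossibility results concern the model of Definition 3, in which the algorithm sees neither derivatives nor the iterates of the local search.

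## Appendix A. Proof of Lemma 1

a. Let $x$ minimize $f$ over the given component. The component of $L(f(x))$ containing $x$ lies inside the given one, so it is a minimum set.

For b and c, let $A$ be a minimum set. For $\lambda>f(A)$, let $K_\lambda$ be the component of $L(\lambda)$ containing $A$. Since $X$ is convex, $K_\lambda$ is a neighbourhood of each of its points at which $f<\lambda$. A nested intersection of compact connected sets is connected, so $\bigcap_\lambda K_\lambda=A$.

b. Distinct minimum sets are disjoint, and a minimum set that meets $K_\lambda$ is contained in it. By finiteness, some $K_\lambda$ meets no minimum set other than $A$. Let $y\in K_\lambda$ with $f(y)\le f(A)$. The component of $L(f(A))$ containing $y$ lies in $K_\lambda$, and by a it contains a minimum set, which must be $A$. Thus $y\in A$, and we can take $U=K_\lambda$.

c. A strict local minimizer is clearly a minimum set. Conversely, a minimizer of $f$ over $K_\lambda$ is a local minimizer. By finiteness, one local minimizer lies in every $K_\lambda$, and hence in $A$. Since it is strict and $A$ is connected, it is all of $A$. □

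## Appendix B. Proof of Lemma 2

Let $\Delta=\max\{1,\operatorname{diam}X\}$. If $Y\subset X$ is convex, $y\in Y$ and $\rho\le1$, then $Y\cap S(y,\rho)$ contains the image of $Y$ under the homothety with centre $y$ and ratio $\rho/\Delta$.

a. Let $g$ have Hölder exponent $\gamma\le1$ and constant $H\ge1$. The set in (2) contains $X\cap S(x,\rho)$ with $\rho=(r/H)^{1/\gamma}$. Its $\mu$-measure is therefore at least $(\rho/\Delta)^d$.

b. We use two standard facts [24].

- The restrictions of a function in $W^{s,p}(\mathbb R^d)$ to the hyperplanes $\{y_i=t\}$ lie in $W^{s,p}(\mathbb R^{d-1})$ for almost every $t$, and their norms are $p$-integrable in $t$.
- $W^{s,p}(\mathbb R^{d-1})$ embeds in $C^\gamma$ for $0<\gamma<\min\{1,s-(d-1)/p\}$.

Fix such a $\gamma$. Since $f$ is continuous, there are functions $H_i\in L^p(\mathbb R)$ such that, for almost every $t$, $f$ is $\gamma$-Hölder with constant $H_i(t)$ on the slice $X_t=X\cap\{y_i=t\}$.

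Let $K$ be the component in Definition 2. By connectedness, $\|y-x\|_\infty$ takes every value in $[0,r/\sqrt d]$ on $K$, and it does so at points of $S(x,r)$. Hence, for some $i$, the projection $J$ of $K\cap S(x,r)$ on the $i$th axis has measure at least $\ell=rd^{-3/2}$.

Remove from $J$ the points within $\ell/8$ of an endpoint of the projection of $X$. Remove also those at which $H_i(t)$ exceeds

$$H=\max\{1,(4/\ell)^{1/p}\|H_i\|_p\}.$$

By Chebyshev's inequality, a set of measure at least $\ell/2$ remains.

For each remaining $t$, the slice $X_t$ has $(d-1)$-dimensional volume at least $c_X\ell^{d-1}$, where $c_X>0$ depends only on $X$. This is because $X$ contains the convex hull of a fixed interior ball and of the two points extreme in direction $i$.

Pick $y\in K\cap S(x,r)\cap X_t$, and let $\rho=(r/H)^{1/\gamma}\le r$. For almost every remaining $t$, we have $f\le\lambda+r$ on $X_t\cap S(y,\rho)$, which lies in $S(x,2r)$. By Fubini's theorem, the set in (2) has Lebesgue measure at least

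$$\frac\ell2\,c_X\,\ell^{d-1}(\rho/\Delta)^{d-1}.$$

This is at least a constant times a power of $r$.

c. We use the sublevel set estimate [3]: if $|u^{(j)}|\ge a>0$ on an interval, then the set $\{|u-\lambda|\le\epsilon\}$ in that interval has measure at most $C_j(\epsilon/a)^{1/j}$.

At each point of $X$, some directional derivative $\partial_e^jf$ with $1\le j\le n$ is non-zero. It stays bounded away from zero on a small cube with an edge parallel to $e$. Cover $X$ by finitely many such cubes, and apply the estimate on the lines parallel to $e$ in each. This gives

$$\mu\{|f-\lambda|\le\epsilon\}\le C\epsilon^{1/n}\qquad\text{for all }\lambda\text{ and }0<\epsilon\le1.$$

So $\lambda\mapsto\mu(L(\lambda))$ is Hölder. Since $f$ is Lipschitz on $X$, $\hat f$ is Hölder.

d. By the Denjoy–Carleman theorem [8, Section 1.3], a function of one variable in a quasianalytic class is constant on an interval if all its derivatives of positive order vanish at one point of it. Restrict $f$ to segments in $X$. Either $f$ is constant, and then so is $\hat f$, or at every point of $X$ some derivative of positive order is non-zero. In the second case, compactness bounds the order and c applies. □

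## Appendix C. Proof of Lemma 4

We first perturb the linear function $(t,y)\mapsto t$ on $\mathbb R\times\mathbb R^{d-1}$, and then transplant the result. Put $y^a=(a,0,\dots,0)\in\mathbb R^{d-1}$.

*A valley whose floor is hidden.* Let $\varphi(u)=\theta(u(u-1)/8)$. This function equals $1$ for large $|u|$. It is nonincreasing for $u\le1$ and nondecreasing for $u\ge0$, and $\varphi'\ne0$ on $[-2,0)\cup(1,3]$. Define

$$q_a(y)=\sum_{j\ge-1}c_j\,\varphi\big(2^jy_1-\lfloor2^ja\rfloor\big)+y_2^2+\dots+y_{d-1}^2.$$

The $j$th term is $c_j$ times a translate of $\varphi(2^j\,\cdot)$, which is constant outside a compact set. We can therefore choose $c_j>0$, independent of $a$, so that the series converges in $\mathcal B$ and each of its derivatives is bounded uniformly in $a$.

The argument of $\varphi$ is $2^j(y_1-a)$ plus a number in $[0,1)$. So every term is nonincreasing for $y_1\le a$ and nondecreasing for $y_1\ge a$. If $0<|y_1-a|\le3$, some $j\ge-1$ satisfies $1<2^j|y_1-a|\le2$, and that term has non-zero derivative. Thus

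$$(y-y^a)\cdot\nabla q_a(y)>0\qquad\text{for }0<\|y-y^a\|\le3.\tag{7}$$

If $y_1\ne a$, all but finitely many terms equal $c_j$. Therefore $q_a(y)$ is the value at $y$ of one of the countably many functions

$$\sum_{j\le l}c_j\,\varphi(2^jy_1-n_j)+\sum_{j>l}c_j+y_2^2+\dots+y_{d-1}^2,\qquad l\ge0,\ n_j\in\mathbb Z.\tag{8}$$

*Two profiles along the floor.* Let

$$B(\tau)=\int_{\tau-1}^{\tau+1}\theta(1-u^2)\,du.$$

Then $B>0$ on $(-2,2)$, $B=0$ elsewhere, and $B'\le1$. Moreover, $B'=1/2$ at exactly two points, and $B'>1/2$ exactly between them.

Put $b(\tau)=2\eta B(\tau/\eta)$, with $\eta>0$ so small that $b\le B/2$. The function $\tau-b(\tau)$ has exactly two stationary points, a strict local maximizer $\tau_1$ and a strict local minimizer $\tau_2$. The function $\tau-B(\tau)/2$ has none.

*The model.* Let $\chi(y)=1-\theta((\|y\|^2-1)/3)$. It is radially nonincreasing, equals $1$ for $\|y\|\le1$, and vanishes for $\|y\|\ge2$. With $\tau=t-q_a(y)$, define

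$$u_a=-b(\tau)\chi(y),\qquad u_{a,\epsilon}=u_a-\Big(\frac{B(\tau)}2-b(\tau)\Big)\chi\Big(\frac{y-y^a}\epsilon\Big).$$

These functions belong to $\mathcal B$, vanish for $\|y\|\ge2$, and are supported in one compact box $Q$ around the origin.

Use $(\tau,y)$ as coordinates, so that $t=\tau+q_a(y)$. Since $\|y^a\|\le1$, both cut-off factors are nonincreasing along rays from $y^a$. By (7), for fixed $\tau$ and $0<\|y-y^a\|\le3$, both $t+u_a$ and $t+u_{a,\epsilon}$ have positive derivative along these rays. For $\|y\|>2$, their $\tau$-derivative is $1$.

Stationary points can therefore occur only on the line $y=y^a$, where the $y$-gradient vanishes. On that line the two functions equal $\tau-b(\tau)$ and $\tau-B(\tau)/2$, up to a constant. So $t+u_{a,\epsilon}$ has no stationary point, while $t+u_a$ has exactly two. The one at $\tau_2$ is a strict local minimizer, and the one at $\tau_1$ is not a local minimizer.

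*Transplanting.* Choose orthonormal coordinates $(x_1,y)$ centred at $w$ with $\partial_1F_0(w)\ne0$. Then $\Phi(x)=(F_0(x)-F_0(w),y)$ is an analytic diffeomorphism from a neighbourhood of $w$ in $\Omega$ onto a neighbourhood of $0$. For small $\rho$ put

$$V=\Phi^{-1}(\rho Q),\qquad Z_a=\{x\in V:y_1=\rho a\},$$

$$P_a=\rho\,u_a(\Phi/\rho),\qquad P_{a,\epsilon}=\rho\,u_{a,\epsilon}(\Phi/\rho),$$

and extend both functions by zero outside $V$. Near $V$ we have $F_0+P_a=F_0(w)+\rho\,(t+u_a)\circ(\Phi/\rho)$, and likewise for $P_{a,\epsilon}$. This gives a and b. Property c is immediate, and d follows by substituting the functions (8) for $q_a$.

For e, the uniform norms are $O(\rho)$. Here and below, the constants do not depend on $a$, $\epsilon$ or $\rho$. The derivatives of order $i$ of $P_a$ are $O(\rho^{1-i})$, on a support of volume $O(\rho^d)$. Those of $P_{a,\epsilon}-P_a$ are $O(\rho^{1-i}\epsilon^{-i})$, on a support of volume $O(\rho^d\epsilon^{d-1})$.

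For an integer $n>s$, the interpolation inequality [2]

$$\|v\|_{W^{s,p}}\le C\,\|v\|_{L^p}^{1-s/n}\,\|v\|_{W^{n,p}}^{s/n}$$

now gives

$$\|P_a\|_{W^{s,p}}=O\big(\rho^{1+d/p-s}\big),\qquad\|P_{a,\epsilon}-P_a\|_{W^{s,p}}=O\big(\rho^{1+d/p-s}\,\epsilon^{(d-1)/p-s}\big).$$

Since $sp\le d-1$, both are $O(\rho)$, however narrow the channel. Taking $\rho$ small proves e. □
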